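\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remarks}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\vep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ov}{ov}

\begin{document}

\title{Replicated Simulated Annealing Reaches\\ the Kesten--Stigum Threshold for Planted Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angelini and Ricci-Tersenghi predicted that coupling replicas enables Simulated Annealing to find a planted coloring of a sparse random graph down to the Kesten--Stigum threshold. We prove this for every number of colors, with heat-bath updates and polynomially many replicas. From any initial state, a monotone three-stage schedule makes all replicas agree, in polynomial time, on a coloring that is correlated with the planted one. The result covers disassortative symmetric block models. The case of a bounded number of replicas remains open.
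\end{abstract}

\section{Introduction}

Monte Carlo methods are a common first choice for inference problems, since all they need is an energy function. On sparse random instances, however, they can be trapped by glassy states, and they seem to need a stronger signal than algorithms tailored to the problem. A possible remedy is \emph{Replicated Simulated Annealing}, due to Baldassi et al.\ \cite{Bal}. It runs $y$ copies of the system, which attract each other with a strength $\gamma$. The following problem has become the test case for this idea.

\begin{example}\label{ex:col}
Give the vertices $1,\dots,N$ independent uniform labels $x_i\in[q]:=\{1,\dots,q\}$. Join each pair independently, with probability $c_{\rm in}/N$ if the labels agree and $c_{\rm out}/N$ otherwise, and call the graph $G$. Throughout, $q\ge2$ and $0\le c_{\rm in}<c_{\rm out}$ are fixed, with $c_{\rm in}>0$ if $q=2$. Put
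$$
d:=\frac{c_{\rm in}+(q-1)c_{\rm out}}q,\qquad \lambda:=\frac{c_{\rm in}-c_{\rm out}}{qd}\in(-1,0).
$$
For $c_{\rm in}=0$ this is the planted coloring problem \cite{KZ}. Given $G$, we look for $\tau\in[q]^N$ whose overlap
$$
\ov(\tau,x):=\max_{\varsigma\in S_q}\frac1N\,|\{i:\tau_i=\varsigma(x_i)\}|
$$
exceeds $1/q$ by a constant. This is called weak recovery. Spectral and message passing algorithms achieve it above the Kesten--Stigum threshold, i.e.\ if $d\lambda^2>1$, see \cite{Mas,MNS2,BLM,AS}. Below the threshold it is impossible for $q=2$ \cite{MNS1}, and for all $q$ it is conjectured to be impossible in polynomial time \cite{DKMZ}. For colorings the threshold is $d=(q-1)^2$.
\end{example}

Angelini and Ricci-Tersenghi \cite{AR} studied planted coloring with $q=5$. They found that ordinary Simulated Annealing only succeeds for $d$ above roughly $18$, while the replicated algorithm appears to succeed as soon as $d>16$. From simulations and an approximate cavity computation they concluded that the threshold of Replicated Simulated Annealing is the Kesten--Stigum threshold.

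We know of no proof of this prediction for any $q$ or any number of replicas. The closest rigorous result is by Liu et al.\ \cite{LMRRW}. They obtain weak recovery by chains of Glauber type for two communities, provided $d\lambda^2$ exceeds a sufficiently large constant. In dense models, Rajaraman and Wu \cite{RW} reach the spectral threshold of the spiked Wigner model under a mixing hypothesis. For tensor PCA, averaging over replicas was proposed in \cite{BCR}, and Das and Schramm \cite{DS} reach the algorithmic threshold by annealing and averaging in time.

The mathematical study of Replicated Simulated Annealing was taken up by Gripon, L\"owe and Vermet \cite{GLV}. They treat all replicas as one reversible chain, keep the parameters constant on long time intervals, and control each interval through a Dirichlet form. They also observe that the replicas collapse onto one configuration when $\gamma\to\infty$. Their results concern an infinite time horizon, where this collapse removes the benefit of replication. We use their framework on a finite horizon and find that the benefit comes from a transient before the collapse.

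Informally, the mechanism is as follows. At high temperature a single replica equilibrates quickly, and its inverse covariance is governed by the matrix $A+\theta D$. Here $A$ and $D$ are the adjacency and degree matrices of $G$, and $\theta$ is small. A spectral method needs the larger coefficient $1/\sqrt d$ in front of $D$, which gives the Bethe Hessian of \cite{SKZ}. Cooling until $\theta=1/\sqrt d$ is what exposes a single replica to the glassy states. But if the coupling makes the average of the replicas grow at rate $\omega$, then the growing mode is governed by $A+(1+\omega)\theta D$. Hence coupling can replace cooling.

In Section 2 we define the algorithm and state the result. Section 3 collects what we need to know about the planted graph. In Section 4 we follow the annealing process through its three stages. Section 5 concludes.

\section{Replicated Simulated Annealing for colorings}

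Let $\Sigma:=[q]^N$ and let $E(\sigma)$ be the number of edges of $G$ that are monochromatic under $\sigma\in\Sigma$. On $\Sigma^y$ consider the measure
\begin{equation}\label{eq:Q}
Q_{\beta,\gamma}(\{\sigma^a\})\propto\exp\Big(-\beta\sum_{a=1}^yE(\sigma^a)+\frac\gamma y\sum_{a<b}\sum_{i=1}^N\mathbf 1\{\sigma_i^a=\sigma_i^b\}\Big).
\end{equation}
This is the Gibbs measure of the replicated energy in \cite[(8)]{AR}, with a factor $\beta$ absorbed into $\gamma$. We use its heat-bath chain. Each pair $(a,i)$ is updated at rate one, and then $\sigma_i^a$ receives the color $c$ with probability proportional to
\begin{equation}\label{eq:rule}
\exp\Big(-\beta\,|\{j\sim i:\sigma_j^a=c\}|+\frac\gamma y\,|\{b\ne a:\sigma_i^b=c\}|\Big).
\end{equation}
A time interval of length $T$ thus costs a Poisson$(NyT)$ number of single-site updates. For $\gamma=\infty$ we take the limit of this rule: only colors that are most frequent at $i$ among the other replicas are allowed.

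Set
$$
t:=\frac1{\sqrt d},\qquad \theta:=\frac{1-e^{-\beta}}{q-1+e^{-\beta}}=\frac\beta q+O(\beta^2).
$$
Our schedule keeps $\beta$ fixed and raises the coupling twice:
\begin{equation}\label{eq:schedule}
\gamma=0\ \text{ for time }T_1,\qquad \gamma=\frac{qt}\theta\ \text{ for time }T_2,\qquad \gamma=\infty\ \text{ for time }T_3.
\end{equation}

\begin{theorem}\label{thm:main}
In the model of Example \ref{ex:col} assume $d\lambda^2>1$. There are $\beta_0,\delta>0$ such that for every $\beta\in(0,\beta_0]$ there are constants $K_1,K_2,K_3$ with the following property. Let
$$
y\ge N^{K_3},\qquad T_1=N^{K_1}\log y,\qquad T_2=K_2\log N,\qquad T_3=3\log y,
$$
and run the schedule \eqref{eq:schedule} from an arbitrary initial state, which may depend on $G$ and $x$. Then, with probability tending to one as $N\to\infty$, the final state satisfies
$$
\sigma^1=\dots=\sigma^y\qquad\text{and}\qquad\ov(\sigma^1,x)\ge\frac1q+\delta .
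$$
For $y=\lceil N^{K_3}\rceil$ the expected number of updates is polynomial in $N$.
\end{theorem}

\begin{example}[Example \ref{ex:col} continued]
For planted $5$-colorings the theorem applies to all $d>16$, with $\gamma\approx25/(\beta\sqrt d)$ in the second stage. This includes the range $16<d<18$, where ordinary Simulated Annealing is predicted to fail.
\end{example}

\begin{remark}
The graph is not trimmed or reweighted, the coupling is the same at all vertices, and the estimator is simply the final state of the chain.

Our parameters differ from those of the experiments in \cite{AR}. These use a few replicas, Metropolis updates and a decreasing temperature, and they end at the planted coloring itself. Theorem \ref{thm:main} shows that annealing the same replicated energy attains the predicted threshold for weak recovery. It makes no claim about bounded $y$, and the exponent $K_3$ from our proof is large near the threshold.
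\end{remark}

We use the following notation. Let $W:=\{z\in\R^q:\sum_cz_c=0\}$ and let $e_c\in W$ be the projection of the $c$-th unit vector, so that $\ip z{e_c}=z_c$ for $z\in W$. We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean norms on $W$ and $W^N$. Real $N\times N$ matrices act on the vertex index of $W^N$, and linear maps $\Xi:W\to W$ act on each entry. The letter $K$ denotes constants that may change from line to line. From now on $d\lambda^2>1$, so in particular $t<1$.

\section{The planted graph}

Let $\cT$ be a Poisson$(d)$ Galton--Watson tree with root $o$. Label the root uniformly. Give a child of a vertex with label $c$ the label $c'$ with probability $\lambda\mathbf 1\{c=c'\}+(1-\lambda)/q$, independently for all children. The labeled tree is unimodular \cite{AL}, so the mass transport principle holds and rerooting preserves null sets. We write $d_i$ for degrees. We rely on four known facts, which hold in probability as $N\to\infty$.

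\begin{itemize}
\item[(G1)] If $F$ is a function of the labeled ball of a fixed radius around a vertex and $|F(i)|\le K(1+d_i)^2$, then $\frac1N\sum_iF(i)\to\E F(o)$. This is local convergence \cite[Chapter 3]{Hof} together with $\frac1N\sum_id_i^2\to\E d_o^2$.
\item[(G2)] For some $c_0>0$ and $R:=\lfloor c_0\log N\rfloor$, every ball of radius $8R$ contains at most one cycle. See the proof of \cite[Lemma 1]{MS}, and note that $G$ can be realized as a subgraph of $G(N,c_{\rm out}/N)$.
\item[(G3)] The non-backtracking matrix $B$ of $G$ has one eigenvalue $d+o(1)$ and $q-1$ eigenvalues $d\lambda+o(1)$. All others have modulus at most $\sqrt d+o(1)$ \cite[Theorem 4]{BLM}.
\item[(G4)] There is $K_0$ such that, for all sufficiently small $\beta$, the heat-bath chain of $\pi\propto e^{-\beta E}$ on $\Sigma$ has mixing and relaxation time at most $N^{K_0}$. This is \cite[Theorem 6]{MS}. Its two hypotheses bound the tree excess of balls and the weight of paths. They hold for $G(N,c_{\rm out}/N)$ by \cite[Lemma 1]{MS} and survive the deletion of edges.
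\end{itemize}

By passing to almost surely convergent subsequences, it suffices to prove Theorem \ref{thm:main} for a deterministic sequence $(G,x)$ that satisfies (G1)--(G4). We fix such a sequence. None of our constants will depend on it.

Our aim in this section is to describe the bottom of the spectrum of
$$
M:=A+tD.
$$
Up to scaling and a shift, $M$ is the Bethe Hessian. Its negative eigenvalues were counted in \cite{MRW,SZ}. That its eigenvectors allow weak recovery was shown for large $d$ in \cite{SZ}, and for all $d>1$, with a randomized rounding, by Dong and McKenzie \cite{DM}. We do not claim these facts as new. However, we cannot choose the rounding, because the annealing process performs a plurality vote. We therefore derive the description we need.

\subsection{An eigenfunction on the tree}

For a function $h$ of rooted trees, let $h(v)$ be its value on the subtree of descendants of $v$, and let $Sh:=\sum_{v\sim o}h(v)$. For $\mu>0$ consider the resolvent recursion
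\begin{equation}\label{eq:g}
g=\frac1{1+\mu+t^2S(1-g)}.
\end{equation}
Iterating it from $g\equiv1$ gives a decreasing sequence. Its limit $g_\mu$ solves \eqref{eq:g}, takes values in $(0,1/(1+\mu)]$ and is strictly decreasing in $\mu$.

\begin{proposition}\label{prop:h}
There are $\mu>0$ and a function $h\ge0$ of the unlabeled tree with $\E h=1$, $\E h^2<\infty$ and $h=t|\lambda|\,g_\mu\,Sh$.
\end{proposition}

\begin{proof}
Recall that $t^2d=1$. For $\mu<\mu'$, equation \eqref{eq:g} shows that $b:=\E(g_\mu-g_{\mu'})$ satisfies $b\le(\mu'-\mu+b)/(1+\mu')$. Hence $b\le(\mu'-\mu)/\mu'$. As $\mu\downarrow0$, $g_\mu$ increases to a solution $g_0$ of \eqref{eq:g} with $\mu=0$. Then $1-g_0=Y/(1+Y)$, where $Y=t^2S(1-g_0)$ has the same mean as $1-g_0$. This forces $Y=0$ and $g_0=1$. With $g_\infty:=0$, the map $\mu\mapsto g_\mu$ is therefore continuous from $[0,\infty]$ to $L^1$.

The set
$$
\mathcal K:=\{h\ge0:\ \E h=1,\ \E h^2\le d\lambda^2/(1-\lambda^2)\}
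$$
is nonempty, convex, and compact and metrizable in the weak topology of $L^2$. For $h\in\mathcal K$, the quantity $t|\lambda|\E(g_\mu Sh)$ decreases strictly and continuously in $\mu$ from $\sqrt d\,|\lambda|>1$ to $0$. Let $\mu(h)\in(0,\infty)$ be the point where it equals $1$. Since $\E(Sh)^2=d\,\E h^2+d^2$, the map $h\mapsto t|\lambda|g_{\mu(h)}Sh$ sends $\mathcal K$ into itself.

This map is weakly continuous. Indeed, suppose that $h_n\to h$ weakly and, along a subsequence, $\mu(h_n)\to\mu'\in[0,\infty]$. Then $g_{\mu(h_n)}Sh_n\to g_{\mu'}Sh$ weakly, and taking expectations gives $\mu'=\mu(h)$. The Schauder--Tychonoff theorem now provides a fixed point.
\end{proof}

Fix these $\mu$ and $h$, write $g=g_\mu$, and put
$$
\rho_0:=\frac{1-t^2}t,\qquad\rho:=\frac{1-t^2+\mu}t>\rho_0.
$$
We consider a weighted version of the martingale of Kesten and Stigum \cite{KS},
\begin{equation}\label{eq:Psin}
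\Psi_n:=(-t)^n\sum_{|v|=n}\Big(\prod_{u<v}g(u)\Big)h(v)\,e_{x_v}.
\end{equation}
The sum runs over generation $n$ and the product over the strict ancestors of $v$. By Proposition \ref{prop:h}, $\Psi_n-\Psi_{n-1}$ is given by the same sum with $e_{x_v}$ replaced by $e_{x_v}-\lambda e_{x_{\bar v}}$, where $\bar v$ is the parent of $v$. Given $\cT$ and the earlier labels, these terms are independent and centered. Hence $\E|\Psi_n-\Psi_{n-1}|^2\le(1+\mu)^{-2n}\E h^2$, and $\Psi_n$ converges almost surely and in $L^2$. The limit $\Psi$ vanishes on finite trees and satisfies
\begin{equation}\label{eq:Psi}
\Psi=-tg\,S\Psi,\qquad\E(\Psi\mid\cT,x_o)=h\,e_{x_o}.
\end{equation}

Define $\Phi_o:=\Psi/(1-t^2g)$, and define $\Phi_v$ by rerooting the whole tree at $v$. Let $v\sim o$, and let $g',\Psi'$ belong to the tree from which $v$ and its descendants have been removed. Then \eqref{eq:g} and \eqref{eq:Psi} give
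$$
\Phi_o=\frac{\Psi'-tg'\Psi(v)}{1-t^2g'g(v)},\qquad\Phi_v=\frac{\Psi(v)-tg(v)\Psi'}{1-t^2g'g(v)}.
$$
Thus $\Phi_v=\Psi(v)-tg(v)\Phi_o$. We sum over $v$ and use $t\,S\Psi=-(g^{-1}-t^2)\Phi_o$ and \eqref{eq:g} to get
\begin{equation}\label{eq:eig}
\sum_{v\sim o}\Phi_v+td_o\Phi_o=-\rho\,\Phi_o .
\end{equation}
By the symmetry between the colors, $\E\,\Phi_o\Phi_o^{\top}$ is a positive multiple of the identity on $W$. We rescale $\Phi$ so that it is the identity.

\begin{proposition}\label{prop:spec}
There are $\Phi^N\in W^N$ and integers $k_N\le\sqrt N$ with the following properties. Here $V_N$ is the set of vertices in components of size larger than $k_N$, and $U:=\{\Xi\Phi^N:\ \Xi:W\to W\text{ linear}\}$.
\begin{itemize}
\item[(i)] The empirical law of $(x_i,\Phi_i^N,\mathbf 1\{i\in V_N\})$ converges weakly to the law of $(x_o,\Phi_o,\mathbf 1\{|\cT|=\infty\})$, and $\frac1N\sum_i\Phi^N_i(\Phi_i^N)^\top$ converges to the identity on $W$.
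\item[(ii)] For each $\vep>0$ there is $\Delta$ such that, for large $N$, some unit vector $w\in W^N$ supported on vertices of degree at most $\Delta$ has $\ip w{Mw}\le-\rho+\vep$.
\item[(iii)] If $v\in W^N$ and $\ip v{Mv}\le(-\rho+\vep)\|v\|^2$, then $\dist(v,U)^2\le\big(\frac\vep{\rho-\rho_0}+o(1)\big)\|v\|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $J:=1+d_o^2+\sum_{v\sim o}d_v$. For any $W$-valued function $F$ of the rooted labeled tree, extended to the other vertices by rerooting, Cauchy--Schwarz and mass transport give
$$
\E|((M+\rho)F)_o|^2\le K\,\E\big(J|F_o|^2\big).
$$
Moreover $\E(J|\Phi_o|^2)<\infty$. Indeed, $|\Phi_o|\le K\sum_{|v|=2}|\Psi(v)|$, and given the shape of the first two generations each term has second moment $\E|\Psi|^2$.

So we can approximate $\Phi$ in this weighted norm by bounded functions $F^{(k)}$ of a finite ball that vanish when the degree of the root is large. By \eqref{eq:eig}, $\E|((M+\rho)F^{(k)})_o|^2\to0$. Now evaluate $F^{(k)}$ on $G$, with value $0$ where the ball is not a tree, and apply (G1). A large fixed $k$ gives (ii). If $k=k_N\to\infty$ slowly enough, we obtain vectors $\Phi^N$ that satisfy (i) and
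\begin{equation}\label{eq:approx}
\|(M+\rho)\Phi^N\|^2=o(N).
\end{equation}

For (iii) we count eigenvalues as in \cite{FM,MRW}. Let $H(s):=I+sA+s^2(D-I)$. The Ihara--Bass formula \cite{Bass} states that $\det(I+sB)$ equals $\det H(s)$ times an integer power of $1-s^2$. Fix $0<s<t$. By (G3), for large $N$ the polynomial $\det H$ has at most $q-1$ zeros in $(0,s]$, counted with multiplicity. Now $H(0)=I$, and a kernel of dimension $j$ produces a zero of order at least $j$. So $H(s)$ has at most $q-1$ negative eigenvalues.

Since $M-(A+sD)$ is positive semidefinite, we may let $s\uparrow t$ and conclude that the $q$-th smallest eigenvalue of $M$ is at least $-\rho_0-o(1)$. By (i) and \eqref{eq:approx}, the vectors $(\ip u{\Phi_i^N})_i$ with $u\in W$ form a $(q-1)$-dimensional space on which $M+\rho$ has norm $o(1)$. Hence the lowest $q-1$ eigenvalues of $M$ are $-\rho+o(1)$, and the span of their eigenvectors makes an angle $o(1)$ with that space. Expanding $v$ in eigenvectors of $M$ gives (iii).
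\end{proof}

\subsection{The plurality vote}

The annealing process will produce a vector close to $\Xi\Phi^N$ for a map $\Xi$ over which we have no control. In particular, $\Xi$ may be nearly singular. The next result shows that the vote is informative in any case. The norm of $\Xi$ is the Frobenius norm.

\begin{proposition}\label{prop:vote}
There are $\vep_0,\delta_0>0$ such that the following holds for large $N$. Let $0\ne m\in W^N$ satisfy $\dist(m,U)\le\vep_0\|m\|$, and let $\tau_i$ be the index of a largest coordinate of $m_i$. Then for some $\Xi$ of norm one,
$$
\frac1N\sum_{i\in V_N}\ip{\Xi e_{x_i}}{e_{\tau_i}}\ge\delta_0.
$$
\end{proposition}

\begin{proof}
\emph{Step 1: the vote on the tree.} Fix $\Xi\ne0$ and let $k(z)$ be the smallest index of a largest coordinate of $\Xi z$. We claim that
$$
F(\Xi):=\E\ip{\Xi e_{x_o}}{e_{k(\Psi)}}>0.
$$
Given $\cT$, couple the labelings with root labels $c\ne c'$ as follows. If a vertex has equal labels in both, so do its children. If it has the labels $(c,c')$ or $(c',c)$, then a child gets the reversed pair with probability $|\lambda|$ and equal labels otherwise. The alternation cancels the sign in \eqref{eq:Psin}, so the two limits satisfy
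$$
\Psi^c-\Psi^{c'}=Z\,(e_c-e_{c'})\quad\text{with }Z\ge0.
$$
By the definition of $k$ we have $\ip{\Xi(z-z')}{e_{k(z)}-e_{k(z')}}\ge0$ for all $z,z'$. Therefore
$$
\ip{\Xi(e_c-e_{c'})}{e_{k(\Psi^c)}-e_{k(\Psi^{c'})}}\ge0,
$$
where for $Z=0$ the left side vanishes. Take expectations given $\cT$, sum over $c,c'$ and use $\sum_ce_c=0$. This yields $\E(\ip{\Xi e_{x_o}}{e_{k(\Psi)}}\mid\cT)\ge0$.

Now condition on $d_o=n$ and $x_o=c$. By \eqref{eq:Psi}, $\Psi$ is a positive multiple of $-\frac1nS\Psi$, which tends to $|\lambda|e_c$ in probability as $n\to\infty$. Hence
$$
\E\big(\ip{\Xi e_{x_o}}{e_{k(\Psi)}}\mid d_o=n\big)\to\frac1q\sum_c\max_k\,(\Xi e_c)_k>0.
$$
Every degree has positive probability, so the claim follows.

\emph{Step 2: ties.} For $0\neq u\in W$ we show that $\ip u\Psi\ne0$ almost surely on infinite trees. Let $\alpha$ be the mass of the largest atom of $\ip u\Psi$ given $(\cT,x_o)$. Since $|\lambda|<1$, the increment $\ip u{\Psi_1-\Psi_0}$ has positive variance. So there is a label $c$ with $\E(1-\alpha\mid x_o=c)>0$.

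Given $\cT$ and the labels up to generation $n$, $\ip u\Psi$ is a linear combination, with nonzero coefficients, of the independent variables $\ip u{\Psi(v)}$, $|v|=n$. By the Kolmogorov--Rogozin inequality \cite{Rog}, its largest atom is at most
$$
K\Big(\sum_{|v|=n}(1-\alpha(v))\Big)^{-1/2}.
$$
On infinite trees the number of vertices with label $c$ in generation $n$ tends to infinity in probability. Given the first $n$ generations, their subtrees are independent and identically distributed. So the sum tends to infinity in probability on that event, which proves the assertion.

\emph{Step 3: stability.} For $\eta\ge0$ let
$$
f(\eta,\Xi,c,z):=\min\big\{\ip{\Xi e_c}{e_k}:\ (\Xi z)_k\ge\max_l(\Xi z)_l-\eta\big\}.
$$
This function is jointly lower semicontinuous, and $|f|\le1$ if $\Xi$ has norm one. By Step 2, on infinite trees two colors $k,l$ can only tie, almost surely, if $\Xi^\top e_k=\Xi^\top e_l$. Finite trees contribute zero to $F(\Xi)$. Therefore
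$$
\E\big(f(0,\Xi,x_o,\Phi_o);\,|\cT|=\infty\big)=F(\Xi)>0.
$$
By Fatou's lemma and compactness of the unit sphere, there are $\eta,\delta_0>0$ such that this expectation, with $\eta$ in place of $0$, is at least $3\delta_0$ for all $\Xi$ of norm one. We apply Proposition \ref{prop:spec}(i) and the portmanteau theorem along convergent sequences of maps $\Xi$. For large $N$ this gives
$$
\frac1N\sum_{i\in V_N}f(\eta,\Xi,x_i,\Phi_i^N)\ge2\delta_0\qquad\text{for all $\Xi$ of norm one.}
$$

Finally, let $\vep_0\le1/2$ and rescale $m$ so that its projection onto $U$ is $\Xi\Phi^N$ with $\Xi$ of norm one. Then $\|m-\Xi\Phi^N\|^2\le2\vep_0^2N$. So all but $8\vep_0^2N/\eta^2$ vertices have $|m_i-\Xi\Phi_i^N|\le\eta/2$, and at these $\ip{\Xi e_{x_i}}{e_{\tau_i}}\ge f(\eta,\Xi,x_i,\Phi^N_i)$. It suffices to choose $\vep_0$ with $16\vep_0^2/\eta^2\le\delta_0$.
\end{proof}

\section{Analysis of the annealing process}

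We fix $\vep:=\vep_0^2(\rho-\rho_0)/12$, so that $3\vep<\rho$. In what follows $\beta$ is a sufficiently small constant, and $N$ is large depending on $\beta$.

\subsection{Vanishing $\gamma$}

In the first stage the replicas are independent. Take $K_1:=K_0+1$. By (G4), their joint law at time $T_1$ is within $o(1)$ of $\pi^{\otimes y}$ in total variation, uniformly in the initial state. We may thus assume that the second stage starts from $\pi^{\otimes y}$.

We need the covariance of $\pi$ with good precision. By the symmetry between the colors, $\pi(e_{\sigma_i})=0$, and $\pi(e_{\sigma_i}e_{\sigma_j}^\top)$ is $C_{ij}/q$ times the identity on $W$, where
$$
C_{ij}:=\frac{q\,\pi(\sigma_i=\sigma_j)-1}{q-1}.
$$
Since the degrees are unbounded, we cannot simply expand $C$ in powers of $\theta$ in operator norm. Instead we compare its inverse with
$$
H_\theta:=I+\frac{\theta A+\theta^2D}{1-\theta^2}.
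$$

\begin{proposition}\label{prop:cov}
With constants that depend only on $q$,
$$
C_{ij}=-\theta A_{ij}+O(\theta^2)\quad(i\ne j),\qquad\|C^{-1}-H_\theta\|_{\rm op}=O(\theta^3).
$$
\end{proposition}

\begin{proof}
We first treat connected graphs with at most one cycle. For a single vertex, $C=H_\theta=1$. For a cycle $Z$ of length $L$ and two of its vertices at distance $n$, put $b:=(-\theta)^n+(-\theta)^{L-n}$. The transfer matrix has the normalized eigenvalues $1$ and $-\theta$, and a direct computation gives
$$
C_{ij}=\frac{b+(q-2)(-\theta)^L}{1+(q-1)(-\theta)^L},\qquad(H_\theta^{-1})_{ij}=\frac b{1-(-\theta)^L}.
$$
So on $Z$ the matrix $\Lambda_Z:=C^{-1}-H_\theta$ has norm $O(L\theta^L)=O(\theta^3)$.

Now attach a new leaf $j$ to a vertex $i$. The law of the old spins does not change, and given these spins $e_{\sigma_j}$ has mean $-\theta e_{\sigma_i}$. Hence $C_{jk}=-\theta C_{ik}$ for all old $k$, and the quadratic form of $C^{-1}$ gains the term $(v_j+\theta v_i)^2/(1-\theta^2)$. The form of $H_\theta$ gains the same term. Thus $C^{-1}=H_\theta$ on trees and $C^{-1}=H_\theta+\Lambda_Z$ on unicyclic graphs. The first assertion holds for these graphs as well.

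Next we show that $C$ is determined locally. Let $G'$ be an induced subgraph of $G$ that contains the balls of radius $R$ around $j$ and $k$, and let $C'$ be its covariance matrix. Then
\begin{equation}\label{eq:local}
|C_{jk}-C'_{jk}|\le N^{-10}.
\end{equation}
To see this we use the disagreement argument of \cite{vdB} with the bond variables of \cite{ES}. Given the spins, open each bichromatic edge independently with probability $1-e^{-\beta}\le\beta$. The joint weight is then a product over edges, with the factor $e^{-\beta}$ for a closed edge and $(1-e^{-\beta})\mathbf 1\{\text{bichromatic}\}$ for an open one.

Take independent samples on $G$ and $G'$, and consider the cluster of $\{j,k\}$ formed by the edges that are open in at least one of them. On the event that this cluster stays within distance $R-1$ of $\{j,k\}$, exchanging the two samples on the cluster is a weight preserving involution. On the complementary event, some self-avoiding path of length $R$ from $j$ or $k$ is open. By (G2) there are at most $4N$ candidate paths. So the two laws of $(\sigma_j,\sigma_k)$ differ by at most $4N(2\beta)^R$ in total variation, and \eqref{eq:local} follows for small $\beta$.

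In particular $|C_{jk}|\le N^{-10}$ if $\dist(j,k)>2R+1$. For closer pairs we take for $G'$ the ball of radius $4R$ around $j$. This proves the first assertion.

Call a cycle short if its length is at most $8R+1$. By (G2) the short cycles are disjoint, so $\tilde H:=H_\theta+\sum_{Z\text{ short}}\Lambda_Z$ is within $O(\theta^3)$ of $H_\theta$. Fix $i$. Let $Z_i$ be the short cycle through $i$ if there is one, and $Z_i=\{i\}$ otherwise. Let $G'$ be the $4R$-neighborhood of $Z_i$. It has at most one cycle. If $Z_i=\{i\}$, this cycle avoids $i$, because otherwise a breadth-first search from $i$ would produce a short cycle through $i$. In both cases, row $i$ of $\tilde H$ is therefore row $i$ of $(C')^{-1}$.

This row has bounded $\ell^1$-norm up to a factor $N$ and is supported within distance one of $Z_i$. We use \eqref{eq:local} if $\dist(j,Z_i)\le3R$ and the bound $|C_{jk}|\le N^{-10}$ otherwise, and get $(\tilde HC)_{ij}=\delta_{ij}+O(N^{-9})$. Since $\|\tilde H\|_{\rm op}=O(N)$, it follows that $C^{-1}=(\tilde HC)^{-1}\tilde H=\tilde H+O(N^{-7})$ in operator norm.
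\end{proof}

\subsection{Fixed $\gamma$}

Now $\gamma=qt/\theta$. We first introduce the operator that describes the coupled process to first order. Let $\E_i$ and $\Cov_i$ denote expectation and covariance under $\pi$ given all spins except $\sigma_i$. Put
$$
\cL f:=\sum_i(f-\E_if),\qquad\cE(f,f'):=\pi(f\,\cL f')=\sum_i\pi\big(\Cov_i(f,f')\big).
$$
We use the Dirichlet form $\cE$ as the inner product on the space $\mathcal H$ of functions on $\Sigma$ with $\pi$-mean zero. Define $X:W^N\to\mathcal H$ by $Xv(\sigma):=\sum_i\ip{v_i}{e_{\sigma_i}}$. Its adjoint is
$$
(X^*f)_i=\pi(\Gamma_if),\qquad\text{where }\Gamma_if:=\Cov_i(f,e_{\sigma_i}).
$$
With $\varphi_i:=e_{\sigma_i}-\E_ie_{\sigma_i}$ and $\kappa_i:=\pi(|\varphi_i|^2)/(q-1)\le1$, the symmetry between the colors gives $(X^*Xv)_i=\kappa_iv_i$. The operator
$$
\cA:=-\cL+\gamma XX^*
$$
is self-adjoint on $(\mathcal H,\cE)$, and
\begin{equation}\label{eq:form}
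\cE(f,\cA f)=\gamma\|X^*f\|^2-\pi\big((\cL f)^2\big).
\end{equation}
Let $\omega\le\gamma$ be its largest eigenvalue. Set
$$
\omega_*:=\frac t\theta-1+\theta(\rho-2\vep),
$$
which is at least $1$ for small $\beta$, and let $\Pi$ be the spectral projection of $\cA$ for $[\omega_*,\infty)$. The next result is the core of the proof.

\begin{proposition}\label{prop:A}
We have $\omega\ge\omega_*+\vep\theta$. If $f$ is in the range of $\Pi$ and $v=X^*f$, then
$$
\gamma\|v\|^2\ge\cE(f,f)\qquad\text{and}\qquad\ip v{Mv}\le(-\rho+3\vep)\|v\|^2.
$$
\end{proposition}

\begin{proof}
Take $w$ and $\Delta$ from Proposition \ref{prop:spec}(ii) with $\vep/2$ in place of $\vep$. They do not depend on $\beta$. We have $\cL Xw=\sum_i\ip{w_i}{\varphi_i}$. By symmetry, $\pi(\varphi_i\varphi_j^\top)$ is a multiple $\kappa_{ij}$ of the identity on $W$, with $\kappa_{ii}=\kappa_i$. If $i\neq j$ are not adjacent, then $\varphi_j$ does not depend on $\sigma_i$, so $\kappa_{ij}=0$.

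For $d_i\le\Delta$ we have $\E_ie_{\sigma_i}=-\theta\sum_{k\sim i}e_{\sigma_k}+O_\Delta(\theta^2)$. Also $\pi(|\varphi_i|^2)=(q-1)/q-\pi(|\E_ie_{\sigma_i}|^2)$. With the first part of Proposition \ref{prop:cov} we obtain, on the support of $w$,
$$
\kappa_i=\frac{1-\theta^2d_i}q+O_\Delta(\theta^3),\qquad\kappa_{ij}=\frac{-\theta+\theta+\theta}q+O_\Delta(\theta^2)\quad(i\sim j).
$$
Testing \eqref{eq:form} with $Xw$ gives
$$
\omega\ge\frac{\gamma\sum_i\kappa_i^2|w_i|^2-\sum_{i,j}\kappa_{ij}\ip{w_i}{w_j}}{\sum_i\kappa_i|w_i|^2}
=\frac t\theta-1-\theta\ip w{Mw}+O_\Delta(\theta^2).
$$
For small $\beta$ this is at least $\omega_*+\vep\theta$.

For the second part we need estimates that are valid at vertices of arbitrary degree. For every $z\in W^N$,
$$
\ip vz=\cE(f,Xz)=\pi(\cL f\cdot Xz).
$$
Moreover $\pi((Xz)^2)=\ip z{Cz}/q$ and $\cE(Xz,Xz)=\sum_i\kappa_i|z_i|^2$. We apply Cauchy--Schwarz in $L^2(\pi)$ with $z=C^{-1}v$, and for $\cE$ with $z_i=v_i/\kappa_i$. This yields
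$$
\pi\big((\cL f)^2\big)\ge q\ip v{C^{-1}v},\qquad\cE(f,f)\ge\sum_i\frac{|v_i|^2}{\kappa_i}.
$$
The number $(q-1)\kappa_i$ is the least mean square error in predicting $e_{\sigma_i}$ from the other spins. The best predictor of the form $\sum_{j\ne i}b_je_{\sigma_j}$ has error $(q-1)/(q(C^{-1})_{ii})$. Hence $1/\kappa_i\ge q(C^{-1})_{ii}$.

If $f$ is in the range of $\Pi$, then \eqref{eq:form} gives
$$
\gamma\|v\|^2\ge\pi\big((\cL f)^2\big)+\omega_*\cE(f,f)\ge q\ip v{C^{-1}v}+q\omega_*\sum_i(C^{-1})_{ii}|v_i|^2.
$$
The first inequality already shows $\gamma\|v\|^2\ge\cE(f,f)$. Dividing by $q$ and inserting Proposition \ref{prop:cov}, we arrive at
$$
\frac t\theta\|v\|^2\ge(1+\omega_*)(1-K\theta^3)\|v\|^2+\frac\theta{1-\theta^2}\big\langle v,\big(A+(1+\omega_*)\theta D\big)v\big\rangle .
$$
Since $(1+\omega_*)\theta\ge t$, the last inner product is at least $\ip v{Mv}$. By the definition of $\omega_*$ it follows that $\ip v{Mv}\le(-\rho+2\vep+O(\theta))\|v\|^2$.
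\end{proof}

We return to the process and count time from the start of the second stage. Put
$$
\xi_s(f):=\frac1y\sum_af(\sigma^a(s))-\pi(f),\qquad m_i(s):=\frac1y\sum_ae_{\sigma_i^a(s)},
$$
so that $\xi_s(Xv)=\ip{m(s)}v$. Let $K_2:=(K_0+3)/(\vep\theta)$ and $T:=T_2=K_2\log N$.

\begin{proposition}\label{prop:lin}
If $K_3$ is large enough and $y\ge N^{K_3}$, then with probability $1-o(1)$ there is $u$ in the range of $\Pi$ such that
$$
\|X^*u\|\ge y^{-1/2}\qquad\text{and}\qquad\|m(T)-X^*u\|\le N^{-1/2}\|X^*u\|.
$$
\end{proposition}

\begin{proof}
We write $P$ for varying powers of $N$ whose exponents may depend on $\beta$ and $K_2$, but not on $y$. We choose $K_3$ so large that $Py^{-1/12}\to0$ for each of them.

\emph{Step 1: bounds in the supremum norm.} We have $\|Xv\|_\infty\le\sqrt N\|v\|$ and $\|X^*f\|^2\le\cE(f,f)\le N\|f\|_\infty^2$. The operator $e^{s\cA}$ has norm at most $e^{\gamma s}$ on $(\mathcal H,\cE)$, and $e^{-s\cL}$ contracts the supremum norm. So Duhamel's formula
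$$
e^{s\cA}f=e^{-s\cL}f+\gamma\int_0^se^{-(s-r)\cL}XX^*e^{r\cA}f\,dr
$$
gives $\|e^{s\cA}f\|_\infty\le P\|f\|_\infty$ for $s\le T$.

An $\cE$-normalized eigenfunction with eigenvalue $\omega'\ge1$ satisfies $f=\gamma(\omega'+\cL)^{-1}XX^*f$, so $\|f\|_\infty\le\gamma\sqrt N$. The rank of $\Pi$ is at most that of $X$, hence at most $qN$. Therefore $\|\Pi Xv\|_\infty\le P\|v\|$.

\emph{Step 2: linearization.} By \eqref{eq:rule}, replica $a$ is updated at $i$ with the conditional law under $\pi$, tilted by $\exp\ip{z_i}{e_c}$, where $z_i=\gamma(m_i-e_{\sigma_i^a}/y)$. This tilt changes the conditional mean of $f$ by $\ip{z_i}{\Gamma_if}+O(|z_i|^2\|f\|_\infty)$. Moreover $\sum_i\ip{m_i}{\pi(\Gamma_if)}=\xi_s(XX^*f)$. Hence the drift of $\xi_s(f)$ is $\xi_s(\cA f)+\mathcal R_s(f)$, where
\begin{equation}\label{eq:rem}
|\mathcal R_s(f)|\le\gamma\sum_i|m_i(s)|\,|\xi_s(\Gamma_if)|+P\|f\|_\infty\big(\|m(s)\|^2+y^{-1}\big).
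\end{equation}

Let $\zeta$ be the first time at which $\|m\|>y^{-1/4}$. Fix $s\le T$ and $f\in\mathcal H$, and put $f_r:=e^{(s-r)\cA}f$. By Dynkin's formula, on $\{s\le\zeta\}$,
\begin{equation}\label{eq:dynkin}
\xi_s(f)=\xi_0(f_0)+\cM+\int_0^{s\wedge\zeta}\mathcal R_r(f_r)\,dr,
\end{equation}
where $\cM$ is the value at time $s\wedge\zeta$ of a martingale started at $0$. Its jumps occur at rate at most $Ny$ and have size at most $P\|f\|_\infty/y$. As the replicas start independently, the first two terms in \eqref{eq:dynkin} have $L^2$-norm at most $Py^{-1/2}\|f\|_\infty$.

Let $b\le2$ be the supremum of the $L^2$-norms of $\mathbf 1\{s\le\zeta\}\xi_s(f)$ over $s\le T$ and $\|f\|_\infty\le1$. The coordinates of $m(s)$ are of the form $\xi_s(f)$. So \eqref{eq:rem} and \eqref{eq:dynkin} give $b\le P(y^{-1/2}+y^{-1/4}b)$, and thus $b\le Py^{-1/2}$. Consequently the integral in \eqref{eq:dynkin} has $L^2$-norm at most $Py^{-3/4}\|f\|_\infty$.

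Next, cover $[0,T]$ by intervals of length $y^{-1/3}$. With probability $1-o(1)$, no vertex receives more than $2y^{2/3}$ updates in any of them. Then $m$ moves by at most $3\sqrt Ny^{-1/3}\le y^{-1/4}/2$ within each interval. So $\zeta\le T$ forces $\|m(s)\|>y^{-1/4}/2$ at some grid point $s\le\zeta$. By Chebyshev's inequality this has probability at most $Py^{1/3}y^{-1/2}$. Hence $\zeta>T$ with probability $1-o(1)$.

Before time $\zeta$ the tilts are $O(\gamma y^{-1/4})$. Without the tilts, the sum over $i$ of the mean squared change of $f$ in an update at $i$ has $\pi$-average $2\cE(f,f)$. Together with the bound on $b$, this shows that the predictable quadratic variation satisfies
\begin{equation}\label{eq:qv}
\E\Big|\,y\langle\cM\rangle-2\int_0^{s\wedge\zeta}\cE(f_r,f_r)\,dr\Big|\le Py^{-1/4}\|f\|_\infty^2.
\end{equation}

\emph{Step 3: the slow modes.} Let $u$ be the element of the range of $\Pi$ with $\cE(u,f)=\xi_T(f)$ for all $f$ in this range. For a unit vector $v\in W^N$ and $f:=(I-\Pi)Xv$ we then have
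$$
\ip{m(T)-X^*u}v=\xi_T(f).
$$
Here $\|f\|_\infty\le P$ and $\cE(f_r,f_r)\le e^{2\omega_*(T-r)}$. By (G4), $\Var_\pi(f_0)\le N^{K_0}e^{2\omega_*T}$. So \eqref{eq:dynkin} and \eqref{eq:qv} give $\E(\xi_T(f)^2;\zeta>T)\le KN^{K_0}e^{2\omega_*T}/y$. We sum over an orthonormal basis of $W^N$ and use Markov's inequality. With probability $1-o(1)$,
\begin{equation}\label{eq:slow}
\|m(T)-X^*u\|^2\le N^{K_0+2}e^{2\omega_*T}/y.
\end{equation}

\emph{Step 4: the fastest mode.} Let $\cA f=\omega f$ and $\cE(f,f)=1$. By \eqref{eq:dynkin},
$$
\sqrt y\,e^{-\omega T}\xi_T(f)=\sqrt y\,\xi_0(f)+\sqrt y\,e^{-\omega T}\cM+o(1)
$$
in probability. The rescaled martingale has jumps of size $o(1)$. By \eqref{eq:qv} its predictable quadratic variation is $1/\omega+o(1)$ in probability, where $1\le\omega\le\gamma$. The same holds conditionally on the initial state, uniformly over a set of initial states of probability $1-o(1)$.

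For these states the martingale central limit theorem shows that $\sqrt{\omega y}\,e^{-\omega T}\cM$ is asymptotically standard normal. It thus falls into any prescribed interval of length $o(1)$ with probability $o(1)$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:fast}
\gamma\|X^*u\|^2\ge\cE(u,u)\ge\xi_T(f)^2\ge N^{-2}e^{2\omega T}/y.
\end{equation}
The first inequality is from Proposition \ref{prop:A}. The same proposition gives $e^{2(\omega-\omega_*)T}\ge N^{2K_0+6}$. Both assertions now follow from \eqref{eq:slow} and \eqref{eq:fast}.
\end{proof}

\subsection{The limit $\gamma\to\infty$}

In the last stage the replicas collapse. Since the coupling is raised abruptly, they do so without forgetting the second stage.

\begin{proposition}\label{prop:collapse}
With probability $1-o(1)$, all replicas are equal to one coloring $\tau$ at the end of the third stage. For every $i$, the coordinate $\tau_i$ is a largest coordinate of $m_i(T)+e_{\tau_i}/y$.
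\end{proposition}

\begin{proof}
Fix a vertex and count the replicas of each color there. If the largest count is $n$, then the color chosen in an update has count at least $n-1$ among the other replicas. So the largest count never decreases, and a color whose initial count is at least two below the largest is never chosen.

Suppose the largest count exceeds the second largest by at most one. With probability at least $1/3$, the next update hits a replica that does not have a given leading color. Such an update raises the largest count by one, and two of them in a row produce a lead of at least two. From then on every update chooses the leading color.

Hence, except with probability $Ne^{-\Omega(y)}$, every vertex has such a lead after one unit of time. In the following $2\log y$ units all pairs $(a,i)$ are updated, except with probability $N/y$. The common color $\tau_i$ had a count within one of the largest at the start of the stage, which is the second assertion.
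\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau$ be the final state of the first replica, and put $m_i':=m_i(T)+e_{\tau_i}/y$. We work on the events of Propositions \ref{prop:lin} and \ref{prop:collapse}. Since $\|m'-m(T)\|\le\sqrt N/y$, we have $\|m'-X^*u\|=o(\|X^*u\|)$. By Proposition \ref{prop:A}, Proposition \ref{prop:spec}(iii) and the choice of $\vep$,
$$
\dist(X^*u,U)\le\big(\vep_0/2+o(1)\big)\|X^*u\|.
$$
So Proposition \ref{prop:vote} applies to $m'$ and $\tau$, and provides a map $\Xi$ of norm one.

It remains to treat the vertices outside $V_N$. Started from $\pi^{\otimes y}$, the process evolves independently on different components of $G$, and its law is invariant under permutations of the colors. Thus the vectors $e_{\tau_i}$ are centered and independent across components. Outside $V_N$ the components have size at most $\sqrt N$. By Chebyshev's inequality, the matrix $\frac1N\sum_{i\notin V_N}e_{\tau_i}e_{x_i}^\top$ therefore tends to zero in probability. Hence, with probability $1-o(1)$,
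$$
\frac1N\sum_{i=1}^N\frac{1+\ip{\Xi e_{x_i}}{e_{\tau_i}}}q\ge\frac1q+\frac{\delta_0}{2q}.
$$
The $q\times q$ matrix with entries $(1+\ip{\Xi e_c}{e_k})/q$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices, so the left side is at most $\ov(\tau,x)$. The theorem follows with $\delta=\delta_0/(2q)$.
\end{proof}

\section{Conclusion}

We have shown that Replicated Simulated Annealing achieves weak recovery of a planted coloring in polynomial time everywhere above the Kesten--Stigum threshold, for any number of colors. The temperature stays so high that a single replica mixes rapidly. The information is extracted while the replicas leave the disordered state, and a suitable coupling makes the fastest way out point along the informative eigenvectors of the Bethe Hessian.

The proof needs polynomially many replicas to keep this escape in the linear regime for a logarithmic time. It also uses the heat-bath rule, whose Dirichlet form produces the term linear in the degrees. Whether a bounded number of replicas, or the Metropolis rule, attains exactly the same threshold remains open.

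\end{document}
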